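# Sharp Inheritance Properties of Hankel Tensors: Dimension-Free Bounds and Admissible Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a positive definite Hankel tensor of even order $m$ share its generating vector with a $k$-dimensional Hankel tensor of order $qm$, where $q\ge2$. Ding, Qi and Wei proved that the minimal H-eigenvalue of the latter is at least a constant times that of the former. We show that their constant has order $k^{1-m/2}$ for fixed $m$ and $q$, whereas the best constant has a positive lower bound independent of the dimension. The best constant is identified exactly as a minimum over real-rooted polynomials. For each fixed even $m\ge4$, its infimum over all dimensions is $q^{-(5m-8)/24}$ up to powers of $\log q$. We then extend the second inheritance property to the orders $qm+1$, with a bound of optimal order in the dimension for the indefinite case. Finally, we prove that the absence of negative H-eigenvalues always passes from order $m$ to a higher order $M$ if and only if $m$ is even and $M\equiv0$ or $1\pmod m$. In particular, the conjectured third inheritance property is false.

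## 1 Introduction

Hankel tensors occur in signal processing and in moment problems, and one data vector usually generates Hankel tensors of several orders. It is therefore natural to ask what the spectrum at one order says about the spectrum at another.

Let $\mathbf h=(h_0,\dots,h_N)\in\mathbb R^{N+1}$, and let $m\ge2$ divide $N\geq 1$. The *Hankel tensor* $\mathcal H_m$ with *generating vector* $\mathbf h$ has order $m$, dimension $n=N/m+1$, and entries
$$(\mathcal H_m)_{i_1\dots i_m}=h_{i_1+\dots+i_m},\qquad 0\le i_1,\dots,i_m\le n-1.$$
A real number $\lambda$ is an *H-eigenvalue* of $\mathcal H_m$ if $(\mathcal H_m\mathbf x^{m-1})_j=\lambda x_j^{m-1}$ for some nonzero real $\mathbf x$ and all $j$. For even $m$, the minimal H-eigenvalue is
$$\lambda_{\min}(\mathcal H_m)=\min_{\mathbf x\ne0}\mathcal H_m\mathbf x^m/\|\mathbf x\|_m^m,$$
and every minimizer is an H-eigenvector [5, Theorem 5]. The tensor is *positive (semi-)definite* when this minimum is positive (nonnegative).

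Qi [6] proved that positive semi-definiteness passes from the Hankel matrix $\mathcal H_2$ to all even orders, and asked for eigenvalue bounds. Ding, Qi and Wei [2] established two inheritance properties. The first gives, for even $m$ and positive definite $\mathcal H_m$,
$$\lambda_{\min}(\mathcal H_{qm})\ge c_1\lambda_{\min}(\mathcal H_m),\qquad c_1=\min_{0\ne\mathbf y\in\mathbb R^k}\frac{\|\mathbf y^{*q}\|_m^m}{\|\mathbf y\|_{qm}^{qm}}. \tag{1.1}$$
Here $k$ is the dimension of $\mathcal H_{qm}$ and $\mathbf y^{*q}$ is a convolution power. The second says that no order has a negative H-eigenvalue when $\mathcal H_2$ is positive semi-definite. They left open a quantitative bound at odd orders when $\mathcal H_2$ is indefinite. They also conjectured a third property: the absence of negative H-eigenvalues passes from order $m$ to order $qm$ even when $m$ is odd. Inheritance is discussed further in [7, 8]. To our knowledge, (1.1) has not been improved and these two questions have not been answered.

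Our main result concerns the best constant $\gamma_k(m,q)$ that can replace $c_1$ in (1.1). Put $\gamma(m,q)=\inf_{k\ge2}\gamma_k(m,q)$. For even $m\ge4$ and $q\ge2$, we show that $c_1\to0$ as $k\to\infty$, but that $\gamma(m,q)>0$. More precisely, for fixed even $m\ge4$,
$$\gamma(m,q)=q^{-(5m-8)/24}(\log q)^{O(1)}\qquad(q\to\infty).$$
The reason is that the Hankel structure allows the minimum in (1.1) to be restricted to coefficient vectors of real-rooted polynomials. For these we prove a reverse Young inequality that is uniform in the degree.

We also settle the two questions of [2]. The second inheritance property extends from matrices to every even order $m$, with higher orders $qm+1$, and has a quantitative form without any definiteness assumption. No other pairs of orders have an inheritance property of this kind.

Several tools are borrowed. The convolution formula is from [2]. Reznick [11, Section 3] studies the cones of sums of powers dual to ours, using decompositions of definite factors and the divisibility forced by real zeros. Both ideas appear in Section 2, together with the classical Hermite–Biehler and Bernstein majorization arguments (see [9]) and the penalty argument of Finsler and Debreu [1]. Oscillatory integrals are a standard tool for convolution powers of a fixed sequence (see [10]). Here the estimates must hold uniformly over all real-rooted polynomials.

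Section 2 identifies the best constant, and Section 3 estimates it. Section 4 treats the second inheritance property. Section 5 contains examples, and Section 6 classifies the admissible orders.

## 2 The Best Constant in the First Inheritance Property

### 2.1 Hankel Tensors and Polynomials

Let $P_d$ be the space of real polynomials of degree at most $d$, identified with their coefficient vectors. A generating vector is the same as a linear functional $L$ on $P_N$, through $L(t^j)=h_j$. The form of $\mathcal H_M$ is $p\mapsto L(p^M)$ on $P_d$, where $d=N/M$. Its eigenvalue equations are
$$L(t^jp^{M-1})=\lambda p_j^{M-1},\qquad 0\le j\le d. \tag{2.1}$$
A nonzero polynomial is *real-rooted* if it has no non-real zero.

Throughout, $\|\cdot\|_s$ is the $\ell^s$ norm of the **coefficients**, also for $s=\infty$. For a $2\pi$-periodic function we use the Fourier coefficients, and $\langle\cdot\rangle$ denotes the mean. Laurent polynomials are viewed as periodic functions through $z=e^{i\theta}$.

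In Sections 2 and 3, $m$ is even and $q\ge2$. Put
$$Q(p)=\|p^q\|_m^m/\|p\|_{qm}^{qm}.$$
Then $c_1$ is the minimum of $Q$ over all nonzero $p\in P_{k-1}$. We first determine its size.

**Proposition 2.1.** *We have $(qk)^{1-m/2}\le c_1\le C_{m,q}\,k^{1-m/2}$.*

*Proof.* The polynomial $p^q$ has at most $qk$ coefficients, and
$$\|p^q\|_2^2=\langle|p|^{2q}\rangle\ge\|p\|_2^{2q}\ge\|p\|_{qm}^{2q}.$$
Hölder's inequality gives the lower bound.

For the upper bound, assume $k\ge3$ and put $K=\lfloor(k-1)/2\rfloor$. Implied constants in this proof depend on $m$ and $q$. Let $\xi,\xi_1,\dots,\xi_K$ be independent standard Gaussians. Let $1/a$ be a positive zero of the Hermite polynomial $x\mapsto\mathbb E(x+i\xi)^q$, and set
$$F(z)=1+\frac a{\sqrt{2K}}\sum_{j=1}^K\xi_j(z^j-z^{-j}).$$
At $z=e^{i\theta}$, this has the law of $1+ia\sqrt{1-w}\,\xi$, where $w=K^{-1}\sum_{j=1}^K\cos2j\theta$. So $\mathbb EF^q$ is a polynomial in $w$ whose coefficients depend only on $q$. Its constant term vanishes by the choice of $a$. Since $\|w\|_1=1$ and $\|w\|_\infty=1/(2K)$, we get $\|\mathbb EF^q\|_\infty=O(1/K)$.

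Let $X$ be any coefficient of $F^q$. Differentiation in the $\xi_j$ gives
$$|\nabla X|^2\le q^2a^2K^{-1}\|F^{q-1}\|_2^2,$$
and $\mathbb E\|F^{q-1}\|_2^2=\langle\mathbb E|F|^{2q-2}\rangle=O(1)$. The Gaussian Poincaré inequality $\operatorname{Var}X\le\mathbb E|\nabla X|^2$ now yields $\mathbb EX^2=O(1/K)$.

A polynomial $X$ of degree at most $q$ in Gaussians satisfies $\mathbb EX^m\le C_{m,q}(\mathbb EX^2)^{m/2}$ [3, Chapter 5]. Summing over the $2qK+1$ coefficients gives $\mathbb E\|F^q\|_m^m=O(K^{1-m/2})$. The polynomial $z^KF\in P_{k-1}$ always has a coefficient equal to $1$, which finishes the proof. ∎

### 2.2 Real-Rooted H-Eigenvectors

Extreme nonnegative binary forms are squares of real-rooted forms (see [4]). We need a version of the underlying decomposition that works for higher powers and controls the coefficients.

**Theorem 2.2.** *If $M$ is even and $\mathcal H_M$ is positive semi-definite, then $\lambda_{\min}(\mathcal H_M)$ has a real-rooted H-eigenvector.*

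*Proof.* Let $\mu\ge0$ be the minimum of $L(f^M)$ over real-rooted $f\in P_d$ with $\|f\|_M=1$. This set is compact by Hurwitz's theorem. We must show that $L(p^M)\ge\mu\|p\|_M^M$ when $p\in P_d$ has a non-real zero.

Form a complex polynomial $P$ from $p$ by conjugating every zero in the open upper half-plane $\mathbb H$ and keeping the leading coefficient. Then $|p|=|P|$ on $\mathbb R$, while $|p|\le|P|$ and $P\ne0$ on $\mathbb H$.

For complex $|w|<1$, the polynomial $P-wp$ has the same degree as $p$ and no zero in $\mathbb H$. By the Gauss–Lucas theorem, its derivatives of order $j\le\deg p$ have no zero in $\mathbb H$ either. Hence $|p^{(j)}|\le|P^{(j)}|$ on $\mathbb H$. Letting $z\to0$ gives
$$|p_j|\le|P_j|\quad\text{for all }j. \tag{2.2}$$

Let $P^*$ have the conjugate coefficients, and put $f_\phi=(e^{i\phi}P+e^{-i\phi}P^*)/2\in P_d$. Since $|P^*|<|P|$ on $\mathbb H$, each $f_\phi$ is real-rooted. With $a_M=\langle\cos^M\rangle>0$, averaging over $\phi$ gives
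$$\frac1{2\pi}\int_0^{2\pi}f_\phi^M\,d\phi=a_Mp^M,\qquad \frac1{2\pi}\int_0^{2\pi}\|f_\phi\|_M^M\,d\phi=a_M\|P\|_M^M.$$
The first identity is checked at each real point, and the second coefficient by coefficient. Averaging $L(f_\phi^M)\ge\mu\|f_\phi\|_M^M$ and using (2.2) proves the claim. ∎

### 2.3 A Formula for the Best Constant

The next lemma constructs the nearly extremal tensors.

**Lemma 2.3.** *Let $p$ have degree $d\ge1$ and $d$ distinct real zeros. Put $V_s=\{f\in P_{n-1}:p^s\mid f\}$, and let $\nu\ge1$ be an integer and $\mu\in\mathbb R$. Suppose that a functional $L_0$ on $P_{m(n-1)}$ satisfies*
$$L_0(f^m)>\mu\|f\|_m^m\quad\text{for all }f\in V_\nu\setminus\{0\}.$$
*Then some functional $L$ satisfies the same inequality on all of $P_{n-1}\setminus\{0\}$ and agrees with $L_0$ on the multiples of $p^{(\nu-1)m+1}$.*

*Proof.* For $0\le s<\nu$, define
$$E_s(g)=\sum_{p(r)=0}g^{(sm)}(r)/(sm)!.$$
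Each $E_s$ vanishes on the multiples of $p^{(\nu-1)m+1}$. For $f\in V_s$,
$$E_s(f^m)=\sum_{p(r)=0}\big(f^{(s)}(r)/s!\big)^m\ge0,$$
with equality exactly on $V_{s+1}$.

Suppose that a functional satisfies the strict inequality on $V_{s+1}\setminus\{0\}$. On the unit sphere of $V_s$, the set where it fails is compact and misses $V_{s+1}$. So $E_s(f^m)$ has a positive lower bound on that set. Adding a large positive multiple of $E_s$ therefore makes the inequality hold on $V_s\setminus\{0\}$. Apply this for $s=\nu-1,\dots,0$. ∎

**Theorem 2.4.** *For even $m$ and $q,k\ge2$,*
$$\gamma_k(m,q)=\min\{Q(p):p\in P_{k-1}\text{ is real-rooted}\}.$$

*Proof.* Let $\mathcal H_m$ be positive definite. For every $p\in P_{k-1}$,
$$L(p^{qm})\ge\lambda_{\min}(\mathcal H_m)\|p^q\|_m^m.$$
Thus Theorem 2.2 applies to $\mathcal H_{qm}$. Taking $p$ to be its real-rooted eigenvector proves "$\ge$".

Conversely, let $p\in P_{k-1}$ have $k-1$ distinct real zeros, and let $0<\mu<1$. Take $n-1=q(k-1)$, so that $V_q=\mathbb Rp^q$. Choose $L_0$ with $L_0(p^{qm})=\|p^q\|_m^m$. Lemma 2.3 with $\nu=q$ gives a generating vector with
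$$\lambda_{\min}(\mathcal H_m)>\mu,\qquad\lambda_{\min}(\mathcal H_{qm})\le Q(p).$$
Letting $\mu\to1$ gives $\gamma_k(m,q)\le Q(p)$. Such $p$ are dense among the real-rooted elements of $P_{k-1}$, so "$\le$" follows. ∎

Since $Q(1)=1$, Proposition 2.1 shows that $\gamma_k(2,q)=c_1=1$ in the matrix case.

## 3 A Dimension-Free Bound and Its Sharpness

In this section $m\ge4$ is even. The positive constants $c,C$ depend only on $m$ and may change from line to line.

We use van der Corput's lemma in the following form [12, Chapter VIII, §1.2]. If $\varphi$ is smooth and real and $|\varphi^{(\nu)}|\ge Y>0$ on an interval, where $\nu\in\{2,3\}$, then every $C^1$ function $a$ on that interval satisfies
$$\Big|\int e^{i\varphi}a\Big|\le CY^{-1/\nu}\Big(\max|a|+\int|a'|\Big). \tag{3.1}$$

### 3.1 Real-Rooted Polynomials on the Unit Circle

Call a real-rooted $p$ *normalized* if $p(\pm1)\ne0$ and $\max_{|z|=1}|p(z)|=1$. By continuity and homogeneity, it suffices to bound $Q$ from below on normalized polynomials.

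For the zeros $r_l$ of such a $p$, counted with multiplicity, put
$$b_l=\frac{2r_l}{1+r_l^2},\qquad \varepsilon_l=\frac{1-r_l^2}{1+r_l^2}.$$
Then $|b_l|<1$ and $b_l^2+\varepsilon_l^2=1$. With $x=\cos\theta$, write $p(e^{i\theta})=e^{-V(x)+i\psi(\theta)}$. Computing factor by factor gives
$$V(x)=\text{const}-\frac12\sum_l\log(1-b_lx),\qquad \psi'(\theta)=\frac12\sum_l\Big(1+\frac{\varepsilon_l}{1-b_lx}\Big). \tag{3.2}$$
The function $V$ is convex on $[-1,1]$ and takes its minimum $0$ at some point $x_*$.

The following lemma says that all the oscillation of $p$, apart from a bounded amount, is described by two parameters.

**Lemma 3.1.** *Let $p$ be normalized, of any degree.*

(i) *There are $\kappa\in\mathbb Z$, $A\in\mathbb R$ and a smooth periodic function $a$ such that*
$$p(e^{i\theta})=e^{i(\kappa\theta+A\sin\theta)}a(\theta),\qquad\int_{-\pi}^{\pi}|a'|\le60.$$

(ii) *We have $\langle|p|\rangle\le23q\,\langle|p|^{2q}\rangle$.*

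*Proof.* Let $K_s=\{x\in[-1,1]:V(x)\le s\}$, which is a nondegenerate interval for $s>0$.

(i) Write $K_1=[x_0-\ell,x_0+\ell]$ and $\beta_l=b_l/(1-b_lx_0)$. Then
$$\frac{\ell^2}2\sum_l\beta_l^2\le-\frac12\sum_l\log(1-\beta_l^2\ell^2)=V(x_0+\ell)+V(x_0-\ell)-2V(x_0)\le2. \tag{3.3}$$
For $x\notin K_1$, convexity gives $V(x)\ge|x-x_*|/(2\ell)$. Hence $V(x)\ge|x-x_0|/(2\ell)-1/2$ on all of $[-1,1]$, and
$$e^{-V(x)}(x-x_0)^2\le16e^{-3/2}\ell^2<4\ell^2. \tag{3.4}$$

Insert the identity
$$\frac1{1-b_lx}=\frac{1+\beta_l(x-x_0)}{1-b_lx_0}+\frac{\beta_l^2(x-x_0)^2}{1-b_lx}$$
into (3.2). This gives $\psi'=\kappa_0+A\cos\theta+R$, with real constants $\kappa_0,A$ and
$$R=\frac{(x-x_0)^2}2\sum_l\frac{\beta_l^2\varepsilon_l}{1-b_lx}.$$
The Poisson integral $\int_0^\pi|\varepsilon_l|(1-b_l\cos\theta)^{-1}d\theta$ equals $\pi$. So (3.3) and (3.4) yield $\int_0^\pi e^{-V}|R|\,d\theta\le8\pi$.

Let $\kappa$ be an integer nearest to $\kappa_0$, and define $a$ by the formula in (i). On $[0,\pi]$, the function $|a|=e^{-V}$ is unimodal, so its variation is at most $2$. By symmetry,
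$$\int_{-\pi}^\pi|a'|\le2(2+8\pi+\pi/2)<60.$$

(ii) Let $\omega$ be the measure with density $1/(\pi\sqrt{1-x^2})$. On any interval $K\subset[-1,1]$, the average of this density is at most twice its minimum. Indeed, let $x_1$ maximize $1-x^2$ on $K$. At relative position $t$ between $x_1$ and an endpoint, concavity gives $1-x^2\ge(1-t)(1-x_1^2)$, and $\int_0^1(1-t)^{-1/2}dt=2$.

For $s\ge1/q$, convexity of $V$ gives $|K_s|\le sq|K_{1/q}|$. Hence $\omega(K_s)\le2sq\,\omega(K_{1/q})$. Therefore
$$\langle|p|\rangle=\int_0^\infty e^{-s}\omega(K_s)\,ds\le(1+2q)\,\omega(K_{1/q})\le3qe^2\langle|p|^{2q}\rangle.\qquad∎$$

### 3.2 The Dimension-Free Bound

**Lemma 3.2.** *Let $G,g$ be smooth periodic functions and $W\ge1$. If $\|G-g\|_2\le\|G\|_2/4$ and $\|g'\|_2\le W\|G\|_2$, then*
$$\|G\|_m^m\ge cW^{1-m/2}\|G\|_2^m.$$

*Proof.* The coefficients of $g$ with $|j|>4W$ have $\ell^2$ norm at most $\|G\|_2/4$. So the coefficients of $G$ with $|j|\le4W$ have $\ell^2$ norm at least $\|G\|_2/2$. There are at most $9W$ of them, and Hölder's inequality applies. ∎

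**Theorem 3.3.** *If $p$ is normalized and $\eta=\|p\|_\infty$, then*
$$Q(p)\ge c\,(q^2\eta^{q-2})^{-m}. \tag{3.5}$$
*In particular, $\gamma(m,q)\ge cq^{-2m}>0$.*

*Proof.* Put $D=\langle|p|\rangle$ and $\delta=\langle|p|^{2q}\rangle$. Then $\eta\le D\le1$ and $\delta\ge D/(23q)$. Also
$$\|p\|_{qm}^{qm}\le\eta^{qm-2}\|p\|_2^2\le\eta^{qm-2}D. \tag{3.6}$$

Take $\kappa,A,a$ from Lemma 3.1. Split $[-\pi,\pi]$ into five intervals, on each of which $|\sin\theta|$ or $|\cos\theta|$ is at least $2^{-1/2}$. If $|A|\ge1$, applying (3.1) to the integral for each coefficient of $p$ gives $\eta\le C|A|^{-1/3}$. So $|A|\le C\eta^{-3}$ in all cases.

The function $G=e^{iqA\sin\theta}a^q$ has the coefficients of $p^q$, shifted, and $\|G\|_2^2=\delta$. The variation of $a^q$ is at most $60q$, so its $j$th coefficient has modulus at most $10q/|j|$. Let $S$ be its Fourier sum over $|j|\le J=\lceil3200q^2/\delta\rceil$, and put $g=e^{iqA\sin\theta}S$. Then
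$$\|G-g\|_2^2\le200q^2/J\le\delta/16,\qquad\|g'\|_2\le(q|A|+J)\sqrt\delta.$$
Lemma 3.2 applies with $W=q|A|+J$. Since $\delta\ge\eta/(23q)$,
$$W/\delta\le C(q\eta^{-3}\delta^{-1}+q^2\delta^{-2})\le Cq^4\eta^{-4}.$$
Consequently
$$\|p^q\|_m^m\ge c\,\delta(\delta/W)^{m/2-1}\ge c\,(D/q)(\eta/q)^{2m-4}.$$
Dividing by (3.6) gives $Q(p)\ge cq^{3-2m}\eta^{-(q-2)m-2}$, which implies (3.5). The last assertion follows from Theorem 2.4. ∎

### 3.3 The Sharp Exponent

By (3.5), for large $q$ the quotient $Q(p)$ can be small only when $p$ is close to a monomial. We now describe such polynomials.

**Lemma 3.4.** *Let $p$ be normalized with $\|p\|_\infty\ge1-\tau$, where $\tau>0$ is below a suitable absolute constant. Then $p$ is a monomial times a Laurent polynomial $F$, where $F(e^{i\theta})=e^{\Lambda(\theta)}$ and*
$$\Lambda=iA\sin\theta-u\cos\theta-\sigma\cos2\theta+iv\sin2\theta+E(\theta).$$
*Here $A,u,v$ are real and $\sigma\ge0$. With absolute implied constants,*
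$$A=O(\tau^{1/2}),\quad u,\sigma,v=O(\tau),\quad E,E'=O(\tau^{3/2}),\quad\|F\|_\infty\le1+O(\tau^{3/2}).$$

*Proof.* We have $\int e^{-V}d\omega\ge1-\tau$, and each of $[-1,-\frac12]$ and $[\frac12,1]$ has $\omega$-measure $1/3$. So each contains a point where $e^{-V}\ge1-3\tau$. By convexity, $V=O(\tau)$ on $[-\frac12,\frac12]$. The second difference, as in (3.3), gives $\sum b_l^2=O(\tau)$. Convexity also gives $\sum b_l=2V'(0)=O(\tau)$.

Put $s_l=r_l$ if $|r_l|<1$, and $s_l=1/r_l$ otherwise. Then $|s_l|\le|b_l|$ and $|b_l-2s_l|\le2|s_l|^3$. Hence
$$\sum s_l^2=O(\tau),\qquad\sum|s_l|^3=O(\tau^{3/2}),\qquad\sum s_l=O(\tau).$$
Write $p=Bz^\nu F$ with $F=\prod_l(1-s_lz^{\pm1})$, where the exponent is $-1$ exactly when $|r_l|<1$. Expanding the logarithms gives the stated form of $\Lambda$, with $u=\sum s_l$, $\sigma=\frac12\sum s_l^2$ and $|v|\le\sigma$. It also gives the bounds on $E$ and $E'$.

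Thus $F=e^{iA\sin\theta}+O(\tau)$ uniformly, and $|B|=1+O(\tau)$. So some Fourier coefficient $J_j(A)$ of $e^{iA\sin\theta}$ has modulus $1-O(\tau)$. These Bessel coefficients satisfy $|J_j|=|J_{-j}|$ and $\sum J_j^2=1$, which forces $j=0$. Now $\sup_{|A|\ge1}|J_0(A)|<1$, and $0<J_0(A)\le1-A^2/5$ for $|A|\le1$. Hence $A=O(\tau^{1/2})$.

Finally, $F=1+\Lambda-\frac12A^2\sin^2\theta+O(\tau^{3/2})$. Its constant coefficient is $1-A^2/4+O(\tau^{3/2})$, and all the others are $O(\tau^{1/2})$. ∎

**Theorem 3.5.** *Let $m\ge4$ be even and $\alpha=(5m-8)/24$. There are $c,C>0$, depending only on $m$, such that for all $q\ge2$,*
$$c\,q^{-\alpha}(\log q)^{-m/3}\le\gamma(m,q)\le C\,q^{-\alpha}(\log q)^{2m}.$$

*Proof.* Since $0<\gamma(m,q)\le1$, we may assume that $q$ is large.

*Lower bound.* Let $p$ be normalized and $\eta=\|p\|_\infty$. If $q^2\eta^{q-2}\le1$, then $Q(p)\ge c$ by (3.5). Otherwise $\eta\ge1-\tau$ with $\tau=2\log q/(q-2)$, and Lemma 3.4 applies. As $q\tau^{3/2}\to0$,
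$$\|F\|_{qm}^{qm}\le\|F\|_\infty^{qm-2}\|F\|_2^2\le C.$$
So $Q(p)\ge c\|G\|_m^m$, where $G=F^q=e^{q\Lambda}$.

Replacing $z$ by $-z$ if necessary, assume $u\le0$. Put $T=q\sigma=O(\log q)$. Choose $W=C\sqrt{q\log q}$ so that $q|A|\le W$ and $q|\Lambda'|\le W$. We give two estimates, one increasing and one decreasing in $T$.

First, $|G|\ge ce^T$ on $[\pi/2-(\log q)^{-1/2},\pi/2]$. Lemma 3.2 with $g=G$ yields
$$\|G\|_m^m\ge c\,e^{mT}W^{1-m/2}(\log q)^{-m/4}. \tag{3.7}$$

Second, put $w=W^{-1/3}$, and let $j_0$ be an integer nearest to $q(A+2v)$. For $|\theta|\le w$ and large $q$,
$$|q\Lambda(\theta)+qu+T-ij_0\theta|\le\frac{Ww^3}6+O(w+w^2\log q+q\tau^{3/2})\le\frac14.$$
Let $\chi(\theta)=\max(0,1-|\theta|/w)$ on $[-\pi,\pi]$. Its Fourier coefficients $\chi_j$ are even in $j$, lie in $[0,w]$, and sum to $1$. Therefore
$$ce^{-T}w\le|\langle G\chi e^{-ij_0\theta}\rangle|\le\sum_j\chi_j|G_{j_0+j}|\le\Big(\sum_j\chi_j|G_{j_0+j}|^m\Big)^{1/m}\le w^{1/m}\|G\|_m.$$
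That is,
$$\|G\|_m^m\ge c\,e^{-mT}W^{(1-m)/3}. \tag{3.8}$$

The geometric mean of (3.7) and (3.8) eliminates $T$:
$$\|G\|_m^m\ge cW^{-2\alpha}(\log q)^{-m/8}\ge c\,q^{-\alpha}(\log q)^{-(m-1)/3}.$$
Theorem 2.4 gives the lower bound.

*Upper bound.* We choose parameters that balance (3.7) and (3.8). Put
$$y=\sqrt q,\qquad T=\frac{m-4}{12m}\log y,\qquad a=\frac y{2q},\qquad b=\frac T{2q}\ge0.$$
The polynomials
$$p_\nu(z)=z^{3\nu}\Big[\Big(1+\frac{az}\nu\Big)\Big(1-\frac a{\nu z}\Big)\Big(1-\frac{bz^2}\nu\Big)\Big(1-\frac b{\nu z^2}\Big)\Big]^\nu$$
are real-rooted. As $\nu\to\infty$, the functions $z^{-3\nu}p_\nu$ converge to
$$F(z)=\exp\big(a(z-z^{-1})-b(z^2+z^{-2})\big)$$
uniformly on $\frac12\le|z|\le2$, and hence in $\|\cdot\|_1$. The constant coefficient of $F$ is
$$\big\langle e^{-2b\cos2\theta}\cos(q^{-1/2}\sin\theta)\big\rangle\ge1-\frac1{2q}.$$
Thus $\|F\|_{qm}^{qm}\ge2^{-m}$, and Theorem 2.4 gives
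$$\gamma(m,q)\le2^m\|G\|_m^m,\qquad G=F^q=e^{iy\sin\theta-T+2T\sin^2\theta}.$$

Partition the circle into $O(\log q)$ sets $S$, each with a scale $\rho$. The first is $\{|\sin\theta|\le\rho\}$ with $\rho=y^{-1/3}$. The others are $\{\rho<|\sin\theta|\le2\rho\}$ with $\rho=2^ly^{-1/3}<1$, $l\ge0$. Each set has length $O(\rho)$ and is a union of boundedly many intervals on which $|G|$ is monotone.

With $B=\sup_S|G|$, we have
$$\|G1_S\|_2^2\le CB^2\rho,\qquad\|G1_S\|_\infty\le CB(y\rho)^{-1/2}.$$
The second bound follows from the length of $S$ for the first set, and from (3.1) with $\nu=2$ for the others. Hence
$$\|G1_S\|_m^m\le CB^my^{1-m/2}\rho^{2-m/2}.$$

If $\rho\le(1+T)^{-1/2}$, then $B\le e^{8-T}$, and the right side is at most
$$Ce^{-mT}y^{(1-m)/3}=Cq^{-\alpha}.$$
Otherwise we use $B\le e^T$, and it is at most
$$Ce^{mT}y^{1-m/2}(1+T)^{m/4-1}\le Cq^{-\alpha}(\log q)^{m/4}.$$
The triangle inequality over the $O(\log q)$ sets completes the proof. ∎

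## 4 The Second Inheritance Property

The odd-order result of [2] relies on a Vandermonde decomposition with positive coefficients, which requires $\mathcal H_2$ to be positive semi-definite. We avoid this requirement by combining the equations (2.1) with nonnegative weights. Set $\gamma(m,1)=1$.

**Theorem 4.1.** *Let $m$ be even, $q\ge1$ and $M=qm+1$. Let $\mathcal H_m$ and $\mathcal H_M$ have the same generating vector, and let $k$ be the dimension of $\mathcal H_M$. Then every H-eigenvalue $\lambda$ of $\mathcal H_M$ satisfies*
$$\lambda\ge\begin{cases}\gamma(m,q)\,\lambda_{\min}(\mathcal H_m),&\text{if }\lambda_{\min}(\mathcal H_m)>0,\\[2pt] 2^mk^{M-m}\,\lambda_{\min}(\mathcal H_m),&\text{if }\lambda_{\min}(\mathcal H_m)\le0.\end{cases}$$

*Proof.* Put $\mu=\lambda_{\min}(\mathcal H_m)$ and $d=k-1$. Since $m$ divides $N=Md$, it divides $d$, and $N/m=qd+d/m$. Let $p$ be an eigenvector with $\|p\|_\infty=|p_j|=1$.

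Suppose $\mu>0$. The vector $(h_0,\dots,h_{qmd})$ generates a principal subtensor of $\mathcal H_m$, whose minimal H-eigenvalue is at least $\mu$. The first equation in (2.1) and the definition of $\gamma$ give
$$\lambda p_0^{qm}=L(p^{qm})\ge\gamma(m,q)\mu\|p\|_{qm}^{qm}\ge\gamma(m,q)\mu>0.$$
Since $0\le p_0^{qm}\le1$, the claim follows.

Suppose $\mu\le0$. Put $s=t^{j/m}$ if $m\mid j$, and $s=t^{\lfloor j/m\rfloor}(1+t)$ otherwise. Then $\deg s\le d/m$. The polynomial $w=s^m\in P_d$ has nonnegative coefficients, and $w_j\ge1$. Young's inequality gives
$$\|sp^q\|_m\le\|s\|_1\|p\|_1^{q-1}\|p\|_m\le2k^{q-1+1/m}.$$
Combining the equations (2.1) with the weights $w_l$, we obtain
$$\lambda\sum_lw_lp_l^{qm}=L\big((sp^q)^m\big)\ge\mu\|sp^q\|_m^m\ge2^mk^{M-m}\mu.$$
The sum on the left is at least $1$, which proves the claim. ∎

Replacing $\mathbf h$ by $-\mathbf h$ gives the corresponding upper bounds. The case $m=2$ covers every odd-order Hankel tensor whose generating vector also generates a square Hankel matrix. This answers the question at the end of [2, Section 3].

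## 5 Examples

**Example 5.1.** The constant $1$ of the matrix case fails already for $m=4$, $q=2$ and $k=3$. The polynomial $p=1+3t-t^2$ is real-rooted, and $p^2=1+6t+7t^2-6t^3+t^4$. By Theorem 2.4,
$$\gamma_3(4,2)\le4995/6563<0.762.$$

**Example 5.2.** No dimension-free bound is possible when $\lambda_{\min}(\mathcal H_m)<0$. Take $\mathbf h=-(1,\dots,1)$, $m$ even and $M>m$. Then $\lambda_{\min}(\mathcal H_m)=-n^{m-1}$ by Hölder's inequality. The all-ones vector is an eigenvector of $\mathcal H_M$ with eigenvalue $-k^{M-1}$. Since $n\le Mk/m$, the ratio of the second eigenvalue to the first is at least
$$(m/M)^{m-1}k^{M-m}.$$
So the exponent $M-m$ in Theorem 4.1 is optimal.

**Example 5.3.** Let $\mathbf h=(1,0,1,0,3,0,-1)$. Its first five entries are the moments of a standard Gaussian $\xi$. The first eigenvalue equation of $\mathcal H_3$ reads
$$\lambda f_0^2=\mathbb Ef(\xi)^2>0,$$
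so all H-eigenvalues of $\mathcal H_3$ are positive. There is at least one, since $1+t^2$ is an eigenvector with eigenvalue $6$. However, $t$ is an eigenvector of $\mathcal H_6$ with eigenvalue $-1$.

## 6 The Third Inheritance Property

Example 5.3 disproves the conjecture in [2, Section 5]. The next theorem shows that it fails for every odd lower order, and that the first inheritance property and Theorem 4.1 cover all admissible pairs of orders.

**Theorem 6.1.** *Let $2\le m<M$, and let $N$ be any positive common multiple of $m$ and $M$. The following are equivalent.*

(a) *For every $\mathbf h\in\mathbb R^{N+1}$, if $\mathcal H_m$ has no negative H-eigenvalue, then neither has $\mathcal H_M$.*

(b) *The order $m$ is even, and $M\equiv0$ or $1\pmod m$.*

*Proof.* Assume (b). If $M=qm$, then (a) is the first inheritance property of [2], which follows from $L(p^M)=L((p^q)^m)\ge0$. If $M=qm+1$, then (a) follows from Theorem 4.1.

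Now assume that (b) fails, and put $d=N/M$.

*Case 1: $m$ is odd.* Let $h_j=\mathbb E\xi^j$ for $j\le N-N/m$, where $\xi$ is a standard Gaussian. Let $h_N=-1$, and let the remaining entries be zero. For an eigenpair $(\lambda,f)$ of $\mathcal H_m$, the first eigenvalue equation is
$$\lambda f_0^{m-1}=\mathbb Ef(\xi)^{m-1}>0,$$
so $\lambda>0$. On the other hand, $d<N/m$ gives $h_{N-d}=\dots=h_{N-1}=0$. By (2.1), $t^d$ is an eigenvector of $\mathcal H_M$ with eigenvalue $-1$.

*Case 2: $m$ is even and $M=qm+r$ with $2\le r<m$.* Choose $p\in P_d$ with $d$ distinct real zeros. The polynomials $t^jp^{M-1}$ are linearly independent, so there is a functional $L_0$ on $P_N$ with
$$L_0(t^jp^{M-1})=-p_j^{M-1},\qquad0\le j\le d.$$
Apply Lemma 2.3 with $n-1=N/m$, $\nu=q+1$ and $\mu=1$. Its hypothesis is vacuous, because $(q+1)d>N/m$ gives $V_{q+1}=\{0\}$. The resulting $L$ makes $\mathcal H_m$ positive definite. Since $qm+1\le M-1$, it agrees with $L_0$ on every $t^jp^{M-1}$. Hence $-1$ is an H-eigenvalue of $\mathcal H_M$. ∎

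For even $m\ge4$, the exact power of $\log q$ in Theorem 3.5 and the values of the individual constants, such as $\gamma(4,2)$, remain open.
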